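# Exact Learning Bounds for Generalized Bayesian Posteriors at Every Likelihood Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution obtained by raising the likelihood to an arbitrary power $\alpha\in(0,\infty)$. For every sample size, every $\alpha$ and every bracketing entropy function, we determine its worst-case convergence rate up to universal constants. This extends Zhang's theorem for $\alpha\le1$. For $\alpha>1$, the prior mass requirement is relaxed by a factor $\alpha$ in the exponent, at the price of an entropy sum truncated at a scale that depends on $\alpha$. We then choose $\alpha$ from the data. With no entropy assumption, the resulting posterior retains the rate that Zhang's theorem guarantees for $\alpha<1$. For some Gaussian priors it converges polynomially faster than every posterior with $\alpha\le1$.

## 1 Introduction

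Let $X=(X_1,\dots,X_n)$ be independent observations from an unknown density $q$ with respect to a measure $\lambda$. We are given densities $p_\theta$, $\theta\in\Gamma$, which need not include $q$, and a prior $\pi$ on $\Gamma$. The $\alpha$-posterior reweights $\pi$ by the $\alpha$-th power of the likelihood. It is the standard Bayesian posterior at $\alpha=1$, and it moves towards maximum likelihood as $\alpha$ grows. We ask how fast it concentrates around $q$ in squared Hellinger distance. All quantities are assumed measurable.

Let $M(\epsilon)$ be the prior mass of $\{\theta:\mathbf{KL}(q\|p_\theta)\le\epsilon\}$. Zhang [19, Theorem 4.1] proved that for fixed $\alpha<1$ the rate is $\epsilon_n$ as soon as

$$-\ln M(\epsilon_n)=O(n\epsilon_n).\tag{1}$$

For $\alpha=1$ he obtained the same rate under the further condition

$$\ln N_{\rm ub}(\epsilon_n)=O(n\epsilon_n).\tag{2}$$

Here, as in [4], $N_{\rm ub}(\epsilon)$ is the least number of functions of integral at most $1+\epsilon$ such that each $p_\theta$ lies below one of them.

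The case $\alpha<1$, for which consistency goes back to [16], has since been developed in [1, 5, 11, 20]. At $\alpha=1$, Hellinger coverings or prior-weighted coverings can be used in place of (2) [8, 13, 17, 20]. Less is known for $\alpha>1$. The general inequality of [20] applies, but it loses a factor $\alpha$, and the coverings in (2) do not give minimax rates for smoothness classes. Uniform likelihood ratio bounds [6, 18] also apply, but they give the rate of maximum likelihood, which is slow for large models.

This paper gives the worst-case rate for all $\alpha$. Suppose that $M(\epsilon)\ge e^{-\alpha n\epsilon}$ with $1/n\le\epsilon\le1$, and that the one-sided Hellinger bracketing entropy at radius $2^{-k}$ is at most $h_k$. Theorem 4.1 shows that the worst-case risk is, up to universal constants,

$$\epsilon+\min\Big\{\frac{\epsilon}{(1-\alpha)_+},\ \Phi_n(\alpha)\Big\},\qquad
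\Phi_n(\alpha)=\sum_{k\ge0:\ h_k\ge n4^{-k}}2^{-k}\min\Big\{(\alpha\vee1)2^{-k},\sqrt{\frac{h_k}n},1\Big\},\tag{3}$$

where $\epsilon/0=\infty$. The upper bound is known for $\alpha\le1$ and in the limit $\alpha\to\infty$. To our knowledge it is new in between, as is the matching lower bound for arbitrary $\alpha$ and $(h_k)$.

Powers above one can improve the rate given by (1). Theorem 5.1 selects $\alpha$ from the data and holds for every prior. Its rate is never worse than that of (1), apart from an $O(1/n)$ term. Proposition 5.1 exhibits a prior for which it is polynomially better than the actual rate of every posterior with $\alpha\le1$.

## 2 Regularization with an arbitrary likelihood power

We write $\mathbf E_\pi$, $\mathbf E_q$ and $\mathbf E_X$ for expectation over the prior, one observation and the sample. For $\alpha\in(0,\infty)$, put

$$L_\theta=\prod_{i=1}^n\frac{p_\theta(X_i)}{q(X_i)},\qquad Z_\alpha=\mathbf E_\pi L_\theta^\alpha,\qquad \pi^\alpha(\theta|X)=\frac{L_\theta^\alpha}{Z_\alpha}.$$

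Thus $\pi^\alpha$ is a density with respect to $\pi$, and it does not depend on $q$. If $Z_\alpha\in\{0,\infty\}$, we set $\pi^\alpha=1$.

For nonnegative functions let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\lambda$. The loss and the regularized empirical risk of a density $w$ with respect to $\pi$ are

$$\mathcal H(w)=\mathbf E_\pi w(\theta)H^2(q,p_\theta),\qquad
\hat R_\alpha(w)=\frac1n\mathbf E_\pi w(\theta)\Big[-\ln L_\theta+\frac1\alpha\ln w(\theta)\Big].$$

We also need the resolvability

$$r_\alpha=-\frac1{\alpha n}\ln\mathbf E_\pi e^{-\alpha n\mathbf{KL}(q\|p_\theta)}.$$

The following facts are used in [19] for $\alpha\le1$, and they do not depend on that restriction.

**Proposition 2.1** *If $0<Z_\alpha<\infty$, then*
$$\alpha n\hat R_\alpha(w)=-\ln Z_\alpha+\mathbf{KL}(w\,d\pi\|\pi^\alpha d\pi).$$
*Moreover, for every $\epsilon>0$,*

$$-\frac{\mathbf E_X\ln Z_\alpha}{\alpha n}\le r_\alpha\le\epsilon-\frac{\ln M(\epsilon)}{\alpha n}.$$

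*Proof.* The identity follows by substituting $L_\theta^\alpha=Z_\alpha\pi^\alpha$. For the first inequality, assume $r_\alpha<\infty$ and take $w\propto e^{-\alpha n\mathbf{KL}(q\|p_\theta)}$. Jensen's inequality gives $-\ln Z_\alpha\le\alpha n\hat R_\alpha(w)$, and $\mathbf E_X\hat R_\alpha(w)=r_\alpha$. For the second, restrict the integral defining $r_\alpha$ to the KL-ball of radius $\epsilon$. $\square$

The results of [19] use the divergences $D_\rho(q\|p)=\mathbf E_q[1-(p/q)^\rho]/(\rho(1-\rho))$, for $0<\rho<1$. By [20, Proposition 3.1],

$$\min(\rho,1-\rho)D_\rho\le H^2\le\max(\rho,1-\rho)D_\rho,$$

so nothing is lost by working with $H^2$. In particular, inequality (7) of [19] with $\rho=\alpha$ gives

$$\mathbf E_X\mathcal H(\pi^\alpha)\le\frac{r_\alpha}{1-\alpha}\qquad(0<\alpha<1).\tag{4}$$

For $S\subset\Gamma$, let $N(S,\delta)$ be the least size of a family of functions with the following property: for each $\theta\in S$, some member $f$ satisfies $p_\theta\le f$ a.e. and $H(p_\theta,f)\le\delta$. We call $f$ a *$\delta$-bracket* for $\theta$. No lower envelope is required, so $N$ is at most the usual Hellinger bracketing number. Since $H^2(p,f)\le\int(f-p)d\lambda$ when $p\le f$, we also have

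$$N(\Gamma,\sqrt\epsilon)\le N_{\rm ub}(\epsilon).\tag{5}$$

## 3 Posterior averaging bounds by one-sided chaining

The proof of (4) rests on $\mathbf E_XL_\theta^\alpha\le1$, which fails for $\alpha>1$. We control instead the expectation of an $L^{4\alpha}(\pi)$ norm of

$$F_\theta=L_\theta^{1/4}\exp\big(nH^2(q,p_\theta)/16\big).$$

We do this by chaining along decreasing brackets. The increments then have a fixed sign, and the following standard bound [12] applies to them with no boundedness assumption. Below, $\|\cdot\|$ is the norm of $L^2(q)$.

**Proposition 3.1** *Let $\xi\ge0$ with $\|\xi\|<\infty$, and let $U(\xi)=\sum_{i=1}^n(\mathbf E_q\xi-\xi(X_i))$. Then $U(\xi)\le n\|\xi\|$, and $\mathbf E_Xe^{tU(\xi)}\le e^{nt^2\|\xi\|^2/2}$ for all $t\ge0$.*

The first claim is immediate. The second follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

For $\alpha\ge1$ and $S\subset\Gamma$, write $h_j=\ln N(S,2^{-j})$ and define

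$$J_n(\alpha,S)=\inf_{0\le k\le K}\Big\{\frac{h_k}n+10\cdot4^{-k}+6\sum_{j=k+1}^K2^{-j}\sqrt{\frac{h_j}n}+\min\big(2\alpha4^{-K},2^{-K}\big)\Big\}.\tag{6}$$

The chain runs from level $k$ to level $K$. What remains below level $K$ is averaged over the prior, and this produces the term containing $\alpha$.

**Lemma 3.1** *For every $\alpha\ge1$, every probability measure $\mu$ on $S$ and every density $q$,*

$$\mathbf E_X\|F\|_{L^{4\alpha}(\mu)}\le e^{nJ_n(\alpha,S)}.$$

*Proof.* Fix $k\le K$ such that the expression in (6) is finite, and set $\delta=2^{-k}$. Split $S$ into at most $e^{h_k}$ cells, each with a common $\delta$-bracket. By the triangle inequality in $L^{4\alpha}(\mu)$, it suffices to prove the bound without the term $h_k/n$ when $\mu$ is carried by one cell. Let $f_k$ be the bracket of that cell.

For each $\theta$ in the cell and $k<j\le K$, let $f_j$ be the pointwise minimum of its brackets at levels $k,\dots,j$. Then $p_\theta\le f_K\le\dots\le f_k$ and $H(p_\theta,f_j)\le2^{-j}$. On $\{q>0\}$, define

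$$\phi=\tfrac12\big(1+\sqrt{p_\theta/q}\big),\qquad\phi_j=\tfrac12\big(1+\sqrt{f_j/q}\big),\qquad\Delta=\phi_k-\phi,\qquad\xi=\Delta/\phi_k.$$

Write $H=H(q,p_\theta)$. Then $\Delta\ge0$, and

$$\|\Delta\|\le\delta/2,\qquad\|\phi-1\|\le H/2,\qquad\|\phi\|^2\le1-H^2/4.$$

Using $\ln x\le(x^2-1)/2$, the identity $\phi_k^2=\phi^2+2\Delta\phi_k-\Delta^2$, and $x-1/x\le2(x-1)$, we obtain

$$\begin{aligned}
\ln\|\phi_k\|-\mathbf E_q\xi
&\le-\frac{H^2}8+\mathbf E_q\Delta\Big(\phi_k-\frac1{\phi_k}\Big)-\frac{\|\Delta\|^2}2\\
&\le-\frac{H^2}8+2\mathbf E_q\Delta(\phi-1)+\frac32\|\Delta\|^2\\
&\le-\frac{H^2}8+\frac{\delta H}2+\frac{3\delta^2}8\ \le\ -\frac{H^2}{16}+2\delta^2.
\end{aligned}$$

Since $(p_\theta/q)^{1/4}\le\phi=\phi_k(1-\xi)\le\phi_ke^{-\xi}$, it follows that

$$F_\theta\le e^{2n\delta^2}\,B\,e^{U(\xi)},\qquad B=\prod_{i=1}^n\frac{\phi_k(X_i)}{\|\phi_k\|}.$$

The factor $B$ does not depend on $\theta$, and $\mathbf E_XB^2=1$.

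Now decompose $\xi=\sum_{j=k+1}^K\xi_j+\xi_*$, where $\xi_j=(\phi_{j-1}-\phi_j)/\phi_k$ and $\xi_*=(\phi_K-\phi)/\phi_k$. All these functions are nonnegative. As $\phi_k\ge1/2$, we have $\|\xi_j\|\le2^{1-j}$ and $\|\xi_*\|\le2^{-K}$. When $\theta$ varies over the cell, $\xi_j$ ranges over at most $e^{\bar h_j}$ functions, where $\bar h_j=h_{k+1}+\dots+h_j$. Hence

$$\|F\|_{L^{4\alpha}(\mu)}\le e^{2n\delta^2}B\,B_*\prod_{j=k+1}^KB_j,\qquad B_j=\max_\theta e^{U(\xi_j)},\quad B_*=\big\|e^{U(\xi_*)}\big\|_{L^{4\alpha}(\mu)}.$$

We apply Hölder's inequality in $X$, with exponent $2$ for $B$, exponent $4$ for $B_*$ and exponent $2^{j-k+2}$ for $B_j$. The reciprocals sum to at most one.

The exponent for $B_j$ may be raised to $t=2^{j-k+2}+2^{j-1}\sqrt{\bar h_j/n}$. Bounding the maximum by a sum and using Proposition 3.1 gives

$$\frac1t\ln\mathbf E_XB_j^t\le\frac{\bar h_j}t+\frac{nt4^{1-j}}2\le3\cdot2^{-j}\sqrt{n\bar h_j}+8n2^{-j-k}.$$

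Since $\sqrt{\bar h_j}\le\sum_{i=k+1}^j\sqrt{h_i}$, these terms add up to at most $6\sum_{j=k+1}^K2^{-j}\sqrt{nh_j}+8n4^{-k}$.

The exponent for $B_*$ may be raised to $4\alpha$. Fubini's theorem and the two parts of Proposition 3.1 give

$$\frac1{4\alpha}\ln\mathbf E_XB_*^{4\alpha}\le n\min\big(2\alpha4^{-K},2^{-K}\big).$$

Adding the contributions proves the lemma. $\square$

A model with infinite entropy can be divided into pieces and weighted by the prior. For $\alpha\ge1$, define

$$\Lambda_n(\alpha)=\inf_{\{S_j\}}\frac1n\ln\sum_j\pi(S_j)^{1/(4\alpha)}e^{nJ_n(\alpha,S_j)},\tag{7}$$

where $\{S_j\}$ ranges over countable partitions of $\Gamma$ up to a $\pi$-null set. Put $\Lambda_n(\alpha)=\Lambda_n(1)$ for $1/2<\alpha<1$, and $\Lambda_n(\alpha)=0$ for $\alpha\le1/2$. This complexity depends on the model and the prior, but not on $q$.

**Theorem 3.1 (Posterior Averaging at Power $\alpha$)** *Suppose that $\Lambda_n(\alpha)<\infty$, and let $\Xi_\alpha=(\mathbf E_\pi F_\theta^{4\alpha})^{1/(4\alpha)}$. Then $\mathbf E_X\Xi_\alpha\le e^{n\Lambda_n(\alpha)}$. Almost surely, for all densities $w$,*

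$$\mathcal H(w)\le4\hat R_\alpha(w)+\frac{16}n\ln\Xi_\alpha\qquad\text{whenever }Z_\alpha>0.\tag{8}$$

*Consequently, with probability at least $1-e^{-t}$, every $w$ satisfies $\mathcal H(w)\le4\hat R_\alpha(w)+16\Lambda_n(\alpha)+16t/n$. Furthermore,*

$$\mathbf E_X\mathcal H(\pi^\alpha)\le4r_\alpha+16\Lambda_n(\alpha).\tag{9}$$

*Proof.* For $\alpha\ge1$, the triangle inequality gives

$$\Xi_\alpha\le\sum_j\pi(S_j)^{1/(4\alpha)}\|F\|_{L^{4\alpha}(\pi(\cdot|S_j))},$$

and Lemma 3.1 bounds the expectation. The other cases follow because $\Xi_\alpha$ increases with $\alpha$ and $\mathbf E_XF_\theta^2=(1-H^2/2)^ne^{nH^2/8}\le1$.

In particular $Z_\alpha\le\Xi_\alpha^{4\alpha}<\infty$ almost surely. The Donsker–Varadhan inequality, with $\pi^\alpha d\pi$ as reference measure, gives

$$\frac{\alpha n}4\mathcal H(w)\le\mathbf{KL}(w\,d\pi\|\pi^\alpha d\pi)+\ln\frac{\Xi_\alpha^{4\alpha}}{Z_\alpha}.$$

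By Proposition 2.1 this is (8). The tail bound follows from Markov's inequality; it is trivial when $Z_\alpha=0$, since then $\hat R_\alpha\equiv\infty$. Finally, (9) follows from (8), Jensen's inequality and Proposition 2.1. $\square$

Several ingredients have precedents. Entropy integrals with a positive lower limit, and the device of averaging a candidate with the truth, appear in [6]. Chaining was combined with posterior averaging in [2], and [10] treats both in one framework for bounded losses. Sums of powers of prior masses are used in [17, 20]. The feature needed here is that $\alpha$ decides where the chain stops.

## 4 Exact convergence rates for generalized posterior distributions

Call a nondecreasing sequence $h=(h_k)_{k\ge0}$ with values in $[1,\infty]$ an *entropy profile*. Let $k_*$ be the first $k$ with $h_k\ge n4^{-k}$, and let $\delta_*=2^{-k_*}$. The sum $\Phi_n(\alpha)$ in (3) runs over $k\ge k_*$, and

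$$\delta_*^2\le\Phi_n(\alpha)\le\min\big\{\tfrac43(\alpha\vee1)\delta_*^2,\ 2\delta_*\big\}.\tag{10}$$

Suppose that $\ln N(\Gamma,2^{-k})\le h_k$ for all $k$, and that $k_*\ge1$ and $\alpha\ge1$. In (6), take $k=k_*-1$, and let $K+1$ be the first $j\ge k_*$ with $\sqrt{h_j/n}>\min(\alpha2^{-j},1)$. The first two terms of (6) total at most $44\delta_*^2$. The sum is at most six times the corresponding part of $\Phi_n(\alpha)$. The last term is at most eight times the term of index $K+1$ in $\Phi_n(\alpha)$. The trivial partition in (7) therefore gives

$$\Lambda_n(\alpha)\le52\,\Phi_n(\alpha)\qquad(k_*\ge1).\tag{11}$$

By the definitions, this also holds for $\alpha<1$. We can now state the main result.

**Theorem 4.1** *Let $n\ge1$, $\alpha\in(0,\infty)$ and $1/n\le\epsilon\le1$, and let $h$ be an entropy profile. Let $\mathcal R$ be the supremum of $\mathbf E_X\mathcal H(\pi^\alpha)$ over all sample spaces, models, priors and true densities satisfying*

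$$M(\epsilon)\ge e^{-\alpha n\epsilon},\qquad\ln N(\Gamma,2^{-k})\le h_k\quad\text{for all }k\ge0.$$

*There are universal constants $c,C>0$ such that*

$$c\,\Psi\le\mathcal R\le C\,\Psi,\qquad\Psi=\epsilon+\min\Big\{\frac\epsilon{(1-\alpha)_+},\ \Phi_n(\alpha)\Big\}.$$

*Proof.* Write $\Phi=\Phi_n(\alpha)$. Proposition 2.1 gives $r_\alpha\le2\epsilon$. If $k_*\ge1$, then (9) and (11) bound the risk by $8\epsilon+832\Phi$. If $k_*=0$, the same bound holds because $\Phi\ge1$ and $H^2\le2$. Together with (4), this proves the upper bound.

For the lower bound we give three constructions. In each, $\lambda$ is the uniform probability on a finite set and $q=1$. If $y$ is a uniform sign and $0\le a\le1/2$, then

$$H^2(1,1+ay)\ge a^2/4,\qquad\mathbf{KL}(1\|1+ay)\le a^2.\tag{12}$$

*Step 1: one density.* The model consisting of $1+ay$ alone, with $a=\sqrt\epsilon/2$, gives $\mathcal R\ge\epsilon/16\ge1/(16n)$. This settles the case $\alpha<1/2$.

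*Step 2: one scale.* Let $\alpha\ge1/2$ and

$$a^2=\min\Big\{\frac{\delta_*^2}{16},\ \frac\epsilon{4(1-\alpha)_+}\Big\}.$$

We show that $\mathcal R\ge ca^2$. By Step 1 we may assume $na^2\ge100$.

Let $D=\lceil e^{2na^2}\rceil$, and let an observation be $(y_1,\dots,y_D)\in\{\pm1\}^D$. The model consists of $q$ and the densities $p_j=1+ay_j$. Give $q$ prior mass $e^{-\alpha n\epsilon}$, and divide the remainder, which is at least $1/3$, equally among the $p_j$.

For $k\ge k_*$ the entropy constraint holds because $D+1\le e^{n\delta_*^2}\le e^{h_k}$. For $k<k_*$, the constant function $1+a$ is a $2^{-k}$-bracket for the whole model.

The likelihood ratios $L_1,\dots,L_D$ are independent and identically distributed, with

$$\mathbf E_XL_j=1,\qquad\mathbf E_X\sqrt{L_j}\le e^{-na^2/8},\qquad\mathbf E_XL_j^2\le e^{na^2}.$$

Let $V_j=L_j\mathbf 1(1<L_j\le e^{2na^2})$. Then

$$\mathbf E_XV_j\ge1-e^{-na^2/8}-e^{-na^2}\ge\tfrac34,\qquad\mathbf{Var}\Big(\frac1D\sum_jV_j\Big)\le e^{-na^2}.$$

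So $D^{-1}\sum_jV_j\ge1/2$ with probability at least $1/2$. Also,

$$L_j^\alpha\ge V_je^{-2(1-\alpha)_+na^2}\ge V_je^{-\alpha n\epsilon}.$$

On that event the densities $p_j$ therefore receive posterior mass at least $1/7$, and (12) gives $\mathcal R\ge a^2/56$.

By (10), Steps 1 and 2 prove the theorem when $\alpha\le1$. They also prove it when $\Phi\le C_1\max(\delta_*^2,1/n)$, where $C_1=2\cdot4096^2$.

*Step 3: all scales.* Let $\alpha>1$ and $\Phi>C_1\max(\delta_*^2,1/n)$. Replacing $h_k$ by $\min(h_k,n)$ changes neither $k_*$ nor $\Phi$, so assume $h_k\le n$. Put $d_{k_*}=h_{k_*}$ and $d_k=h_k-h_{k-1}$ for $k>k_*$, and let

$$m_k=\min\big(\alpha2^{-k},\sqrt{d_k/n}\big).$$

We have $\min(\alpha2^{-k},\sqrt{h_k/n})\le\sum_{j=k_*}^km_j$, so $\Phi\le2\sum_{k\ge k_*}2^{-k}m_k$. Choose a finite $K$ with $\sum_{k=k_*}^K2^{-k}m_k\ge\Phi/4$. For $k_*\le k\le K$, set

$$a_k=2^{-k}/4,\qquad b_k=\lfloor nm_k^2/256\rfloor,\qquad\text{and let}\quad a=\sqrt\Phi/64.$$

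Call level $k$ active if $b_k\ge1$.

An observation consists of a sign $y$ and, for each active $k$, a pair $(I_k,y_k)\in\{1,\dots,b_k\}\times\{\pm1\}$. For $\theta=(\theta_k)$ with $\theta_k\in\{\pm1\}^{b_k}$, define

$$p_\theta=(1+ay)\prod_{k\text{ active}}\big(1+a_k\theta_{k,I_k}y_k\big).$$

The prior gives mass $1/2\ge e^{-\alpha n\epsilon}$ to $q$ and divides the rest equally among the $p_\theta$. By (12), applied to the marginal of $y$, every $p_\theta$ satisfies $H^2(q,p_\theta)\ge a^2/4$.

To check the entropy constraint at any $k\ge0$, replace the factor of $p_\theta$ at each active level $j>k$ by $1+a_j$. The resulting function $f$ satisfies

$$1\le\sqrt{f/p_\theta}\le\prod_{j>k}(1-a_j)^{-1}\le(1-2^{-k}/4)^{-1}\le1+2^{-k},$$

so it is a $2^{-k}$-bracket. Since $\sum_{j\le k}b_j\le h_k/256$, the number of brackets, including one for $q$, is at most $1+e^{h_k/2}\le e^{h_k}$.

Now let

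$$G=\max_\theta\ln L_\theta-\frac1\alpha\sum_kb_k,$$

where the maximum is over the sign arrays. If $G\ge0$, the maximizing $\theta$ has posterior mass at least that of $q$, so $\mathcal H(\pi^\alpha)\ge a^2/8$. It remains to show that $G\ge0$ with probability at least $1/2$.

For an active level $k$ and $l\le b_k$, let $T_{k,l}$ be the sum of the signs $y_k$ over the observations with $I_k=l$. With $v=n/b_k\ge1$, its second moment is $v$ and its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbf E_X|T_{k,l}|\ge\sqrt v/2$. Take $\theta_{k,l}$ to be the sign of $T_{k,l}$, and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. This yields

$$\mathbf E_XG\ge-na^2+\sum_{k=k_*}^K\Big(\frac{a_k\sqrt{nb_k}}2-na_k^2-\frac{b_k}\alpha\Big).$$

The definition of $b_k$ gives $b_k/\alpha\le a_k\sqrt{nb_k}/4$ and $\sqrt{b_k}\ge\sqrt n\,m_k/16-1$. Hence

$$\mathbf E_XG\ge-\frac{n\Phi}{4096}+\frac{n\Phi}{1024}-\frac{\sqrt n\,\delta_*}8-\frac{n\delta_*^2}{12}\ge\frac{n\Phi}{4096}.$$

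Changing one observation changes $G$ by at most $3(a+\sum_ka_k)\le\sqrt\Phi$. The Efron–Stein inequality gives $\mathbf{Var}\,G\le n\Phi$. By Chebyshev's inequality, the probability that $G<0$ is at most $4096^2/(n\Phi)\le1/2$. Thus $\mathcal R\ge a^2/16\ge c\Phi$. $\square$

Markov's inequality applied to (9) gives the corresponding asymptotic statement.

**Corollary 4.1** *Let the model, the prior and the power $\alpha_n\in(0,\infty)$ depend on $n$. Suppose that*

$$-\ln M(\epsilon_n)=O(\alpha_nn\epsilon_n),\qquad\Lambda_n(\alpha_n)=O(\epsilon_n).$$

*Then for every $s_n\to\infty$ and every $\rho\in(0,1)$, the $\alpha_n$-posterior mass of $\{\theta:D_\rho(q\|p_\theta)\ge s_n\epsilon_n\}$ tends to zero in probability.*

For $\epsilon_n\le1$, condition (2) implies $\Lambda_n(1)=O(\epsilon_n)$, by (5) and (6) with $k=K$. Thus the second claim of [19, Theorem 4.1] is a special case. Theorem 4.1 also shows that the factor $1/(1-\alpha)$ in (4), on which the first claim rests, has the right order.

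For the profile $h_k=2^{k\gamma}$ and $\alpha\ge1$, summing the geometric series gives

$$\Phi_n(\alpha)\asymp n^{-2/(2+\gamma)}\times\begin{cases}1,&\gamma<2,\\ 1+\ln\min(\alpha,n),&\gamma=2,\\ \min(\alpha,n^{1/\gamma})^{(\gamma-2)/(\gamma+2)},&\gamma>2,\end{cases}$$

with constants depending on $\gamma$. Every bounded power therefore keeps the rate $n^{-2/(2+\gamma)}$ that [8, 13] obtain at $\alpha=1$. For $\gamma>2$, the worst-case rate then deteriorates polynomially in $\alpha$. At $\alpha=n^{1/\gamma}$ it reaches $n^{-1/\gamma}$, which is the bound that [6, 18] give for all $\alpha$.

Step 2 follows the idea of the counterexamples in [4, 20], where many wrong densities jointly imitate the truth. Step 3 is a multiscale version of the sign constructions used against minimum contrast estimators in [6]. Using all scales together makes the bound exact for every profile, including the logarithm at $\gamma=2$.

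At $\alpha=1$, ordinary Hellinger coverings suffice [8], and we claim no improvement on that result. For every $\alpha>1$ they do not suffice. To see this, let $n\ge2$, let $q$ be uniform on pairs $(y,u)\in\{\pm1\}\times\{1,\dots,D\}$, and let

$$p_j=\Big(1+\frac y2\Big)\Big(1-\frac1n+\frac Dn\mathbf 1(u=j)\Big).$$

Give $q$ mass $1/2$ and each $p_j$ mass $1/(2D)$. Two Hellinger balls of radius $\sqrt{2/n}$ cover this model. Yet if $j$ is an observed value of $u$, then $L_j\ge4^{-n}D/n$, so $L_j^\alpha/D\to\infty$ as $D\to\infty$. The posterior mass of $q$ then tends to zero.

## 5 Convergence bounds with a data-dependent power

In (9), raising $\alpha$ decreases $r_\alpha$ and increases $\Lambda_n(\alpha)$. Only the first term depends on $q$, so the two can be balanced by penalization, in the manner of [3].

For $j\ge0$, let $\alpha_j=2^{j-1}$ and $t_j=\ln((j+1)(j+2))$. Among the indices with $\Lambda_n(\alpha_j)<\infty$, which always include $j=0$, choose $\hat\jmath$ to minimize

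$$-\frac1{\alpha_jn}\ln\mathbf E_\pi\prod_{i=1}^np_\theta^{\alpha_j}(X_i)+4\Lambda_n(\alpha_j)+\frac{4t_j}n.\tag{13}$$

Put $\hat\alpha=\alpha_{\hat\jmath}$. Any deterministic upper bounds for $\Lambda_n(\alpha_j)$ may be used instead, both in (13) and in the theorem below.

**Theorem 5.1** *For every model, every prior and every density $q$,*

$$\mathbf E_X\mathcal H(\pi^{\hat\alpha})\le\inf_{j\ge0}\Big\{4r_{\alpha_j}+16\Lambda_n(\alpha_j)+\frac{16t_j}n\Big\}.$$

*In particular, the risk is at most $4r_{1/2}+12/n$. Under (1) alone it is therefore $O(\epsilon_n+1/n)$.*

*Proof.* We may assume that the right-hand side is finite. Then almost surely $Z_\alpha>0$ for all $\alpha$. Let $W_j=\Xi_{\alpha_j}e^{-n\Lambda_n(\alpha_j)-t_j}$ and $W=\sum_jW_j$. Theorem 3.1 gives $\mathbf E_XW\le\sum_je^{-t_j}\le1$.

Up to a term that does not depend on $j$, the criterion (13) equals

$$A_j=\hat R_{\alpha_j}(\pi^{\alpha_j})+4\Lambda_n(\alpha_j)+4t_j/n.$$

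By (8), $0\le\mathcal H(\pi^{\alpha_j})\le4A_j+(16/n)\ln W_j$. Since $W<\infty$ almost surely, only finitely many $A_j$ lie below any given level, so a minimizer exists. For every $j$,

$$\mathcal H(\pi^{\hat\alpha})\le4A_j+\frac{16}n\ln W.$$

Take expectations, and use $\mathbf E_X\ln W\le0$ and Proposition 2.1. $\square$

We now show that the gain can be polynomial. Let $\psi_{lk}$, for $l\ge0$ and $0\le k<2^l$, be sufficiently smooth periodized Daubechies wavelets on $[0,1]$. They are orthonormal, have integral zero, and satisfy $\|\sum_k|\psi_{lk}|\|_\infty\lesssim2^{l/2}$. Fix $\tau>0$, and let the prior be given by

$$p_\theta=\frac{e^\theta}{\int_0^1e^\theta},\qquad\theta=\sum_{l,k}2^{-l(\tau+1/2)}\zeta_{lk}\psi_{lk},$$

with independent standard normal $\zeta_{lk}$. Call $q=p_{\theta_0}$ *$s$-smooth* if $\theta_0=\sum\theta_{lk}\psi_{lk}$ with $|\theta_{lk}|\lesssim2^{-l(s+1/2)}$. From here on, constants may depend on $\tau$, $s$, the wavelets and the constant in this bound.

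We use the following standard facts; see [15] and [9, Sections 2.6, 4.3 and 7.3]. Let $\mathbb B$ be the unit ball of the reproducing kernel Hilbert space of $\pi$, and let $\mathbb U$ be the unit ball of the supremum norm.

- **(a)** For $0<u\le1$, we have $-\ln\pi(u\mathbb U)\lesssim u^{-1/\tau}$. If $q$ is $s$-smooth with $s\le\tau$, then $-\ln\pi(\theta_0+u\mathbb U)\lesssim u^{-(2\tau+1-2s)/s}$.
- **(b)** The set $\mathbb B$ can be covered by $\exp(Cu^{-2/(2\tau+1)})$ translates of $u\mathbb U$.
- **(c)** If $A^2\ge-8\ln\pi(u\mathbb U)$, then $\pi(A\mathbb B+u\mathbb U)\ge1-e^{-A^2/8}$ (Borell's inequality). Also, $\pi(\|\theta\|_\infty>t)\le2e^{-ct^2}$.
- **(d)** We have $\|\ln(p_\theta/p_{\theta'})\|_\infty\le2\|\theta-\theta'\|_\infty$ and $\mathbf{KL}(p_{\theta'}\|p_\theta)\le\|\theta-\theta'\|_\infty^2$.

**Proposition 5.1** *For every $0<s\le\tau$ and every $s$-smooth $q$,*

$$\mathbf E_X\mathcal H(\pi^{\hat\alpha})\lesssim n^{-2s/(2s+1)}.$$

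*If $(2\tau+1)/4<s<\tau$, there are an $s$-smooth $q$ and $\eta>0$ with the following property. For every sequence $\alpha_n\in(0,1]$, the $\alpha_n$-posterior mass of $\{\theta:H^2(q,p_\theta)\le\eta\,n^{-2s/(2\tau+1)}\}$ tends to zero in probability.*

*Proof.* Let $1\le\alpha\le n^{2\tau}$ and $T=(\alpha n)^{1/(2\tau+1)}$, so that $1\le T\le n$. By (a), (d) and Proposition 2.1, $r_\alpha\lesssim T^{-2s}$. We claim that $\Lambda_n(\alpha)\lesssim T/n$.

Let $u=T^{-\tau}/28$, $A_j^2=C_2j\alpha T$ and $G_j=A_j\mathbb B+u\mathbb U$ for $j\ge1$, with $G_0=\emptyset$. For $C_2$ large enough, (a) and (c) show that the sets $S_j=G_j\setminus G_{j-1}$ partition $\Gamma$ up to a null set, and that

$$\pi(S_j)^{1/(4\alpha)}\le e^{-C_2(j-1)T/32}.$$

Let $2^{-k}$ and $2^{-K}$ be the largest dyadic numbers not exceeding $\sqrt{T/n}$ and $T^{-\tau}$ respectively. Since $T^{-2\tau}=T/(\alpha n)$, we have $0\le k\le K$. By (d), a supremum-norm ball of radius $v\le1$ about $\theta'$ has the $7v$-bracket $e^{2v}p_{\theta'}$. So (b) gives

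$$\ln N(S_j,2^{-i})\lesssim(A_j2^i)^{2/(2\tau+1)}\qquad(k\le i\le K).$$

At $i=k$, the right-hand side is of order $j^{1/(2\tau+1)}T$. The resulting terms of the sum in (6) decrease geometrically, and $\alpha n4^{-K}\le T$. Hence $nJ_n(\alpha,S_j)\lesssim j^{1/(2\tau+1)}T$. This grows sublinearly in $j$, so the series in (7) is at most $e^{CT}$, which proves the claim.

The first assertion now follows from Theorem 5.1, taking $\alpha_j$ to be the largest power of two not exceeding $n^{2(\tau-s)/(2s+1)}$.

For the second assertion we use the prior mass comparison of [7]. Take $\theta_{lk}=2^{-l(s+1/2)}$ and $\epsilon=n^{-2s/(2\tau+1)}$. Then $n\epsilon\to\infty$ and $n\epsilon^2\to0$. Write $v_\theta=\ln(p_\theta/q)$.

Let $\bar v$ be the average of $v_\theta$ under $\pi$ conditioned on $\theta_0+\sqrt\epsilon\,\mathbb U$. By (d), $|\bar v|\le2\sqrt\epsilon$ and $\mathbf E_q\bar v\ge-\epsilon$. Jensen's inequality, Chebyshev's inequality and (a) show that, with probability tending to one,

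$$Z_{\alpha_n}\ge\pi(\theta_0+\sqrt\epsilon\,\mathbb U)\exp\Big(\alpha_n\sum_i\bar v(X_i)\Big)\ge e^{-C_3n\epsilon}.\tag{14}$$

Next let $E=\{\theta:H^2(q,p_\theta)\le\eta\epsilon\}$, where $\eta\le1$. Since $q$ is bounded below, treating the regions $v_\theta\ge-1$ and $v_\theta<-1$ separately gives

$$\|v_\theta\|_1\lesssim H(q,p_\theta)+\|v_\theta\|_\infty H^2(q,p_\theta).$$

The functions $g_l=2^{-l/2}\sum_k\psi_{lk}$ are uniformly bounded and have integral zero. Therefore, if $\theta\in E$ and $\|\theta\|_\infty\le\epsilon^{-1/2}$, then

$$|\langle\theta-\theta_0,g_l\rangle|=|\langle v_\theta,g_l\rangle|\le C_4\sqrt{\eta\epsilon}.$$

Now $\langle\theta_0,g_l\rangle=2^{-ls}$, while under the prior $\langle\theta,g_l\rangle$ is centered normal with variance $2^{-l(2\tau+1)}$. Choose the largest $l$ with $2^{-ls}\ge2C_4\sqrt{\eta\epsilon}$. The normal tail bound and (c) give

$$\pi(E)\le2e^{-c/\epsilon}+\exp\big(-c\,\eta^{-(2\tau+1-2s)/(2s)}n\epsilon\big).$$

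For small enough $\eta$ and all large $n$, this is at most $e^{-(C_3+1)n\epsilon}$. Since $\alpha_n\le1$, we have $\mathbf E_X\mathbf E_\pi L_\theta^{\alpha_n}\mathbf 1_E\le\pi(E)$. Markov's inequality and (14) complete the proof. $\square$

For example, with $\tau=2$ and $s=3/2$, no power $\alpha\le1$ does better than $n^{-3/5}$ at this $q$, whereas $\hat\alpha$ attains the minimax rate $n^{-3/4}$. It is known that an oversmoothing Gaussian prior can be repaired by rescaling it [14]. Theorem 5.1 leaves the prior unchanged and needs no linear structure on $\Gamma$.

## 6 Conclusion

We extended posterior averaging bounds to all likelihood powers, and determined the worst-case rate of the $\alpha$-posterior in terms of local prior mass and bracketing entropy. Exactness refers to this worst case. A particular prior may do better, and in parametric models these global conditions leave the usual logarithmic factor.

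The rate formula shows what the power trades off. Below one, it protects against complicated parts of the prior. Above one, it compensates for a shortage of prior mass near the truth, at a worst-case cost of order $\Phi_n(\alpha)$. Selecting the power by (13) keeps the first guarantee for every prior, and gains from the second whenever the complexity of the prior allows.
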